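# The Price of Never Waiting in Crashing an Activity Network with a Disruption

Claude

*Autonomous unpublished manuscript*

**Abstract**

A manager who crashes a project under the threat of a single random disruption can gain by holding back activities that are ready to start. We ask how much additional crashing budget makes up for giving up this option. We use the model of Yang and Morton, with finitely many scenarios, durations that depend on the activity alone, and disruptions that never shorten an activity. We compare a no-delay policy that has $\beta$ times the budget with an optimal policy that is free to wait. A no-delay policy with at most $\lambda$ times the optimal expected span exists in every instance if and only if $\beta\ge3$ and $\lambda\ge2$. For rational $\lambda\ge2$ and $y=1-1/\lambda$, we find such a policy in polynomial time with $\beta=1+\mathrm e^y/y$, which falls from about $4.30$ toward $1+\mathrm e\approx3.72$. Unless P = NP, no $\beta<1+\mathrm e$ admits a polynomial-time algorithm for any constant $\lambda$. If the Small Set Expansion Hypothesis also holds, every point of the curve is optimal.

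## 1 Introduction

Crashing is the use of a limited budget to shorten the activities of a project. In the deterministic models of Kelley (1961) and Fulkerson (1961), the best allocation solves a linear program, and every activity may as well start when its predecessors finish. Discrete crashing options make the problem NP-hard (De et al. 1997). Their approximability is studied by Skutella (1998), whose results include guarantees that relax both budget and deadline, and by Svensson (2013) and Daboul et al. (2023). In these models, too, nothing is gained by postponing an activity.

Uncertainty changes this. Buss and Rosenblatt (1997) show that delaying activities can raise a project's expected present value, and deliberate idleness can help in stochastic machine scheduling (Uetz 2003). The work closest to ours is that of Yang and Morton (2022). In their model a disruption arrives at a random time and alters the activities that have not started, after which the unspent budget can be reallocated. Starting an activity commits its crashing resources, so waiting preserves flexibility. They prove that the model is NP-hard and solve it by decomposition. Their Example 1 shows that, at equal budgets, forbidding delay can increase the expected span by an unbounded factor.

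That example leaves open whether waiting does anything that a somewhat larger budget could not. The question matters to an organization that can obtain a contingency reserve more easily than it can keep a ready contractor idle. Comparing a restricted policy that has extra resources with an unrestricted one follows Kalyanasundaram and Pruhs (2000), who trade machine speed against clairvoyance. We know of no earlier comparison of this kind between crashing budget and delay.

In this paper, we determine the worst-case trade-off when there are finitely many scenarios, durations depend on the activity alone, and a disruption never shortens an activity. Call a no-delay policy a *$(\lambda,\beta)$-policy* if it uses at most $\beta$ times the budget and has at most $\lambda$ times the expected span of the best policy that may wait. For rational $\lambda\ge2$, let

$$\beta^*(\lambda)=1+\frac{\mathrm e^{\,1-1/\lambda}}{1-1/\lambda}.\tag{1}$$

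Thus $\beta^*(2)\approx4.297$, $\beta^*(3)\approx3.922$, and $\beta^*(\lambda)$ decreases to $1+\mathrm e$. There are three regimes.

| Parameters | Status of $(\lambda,\beta)$-policies |
|---|---|
| $\lambda<2$ or $\beta<3$ | Some instance has none. |
| $\lambda\ge2$ and $3\le\beta<\beta^*(\lambda)$ | One always exists, but finding it is NP-hard. The hardness is unconditional for $\beta<1+\mathrm e$ and otherwise assumes the Small Set Expansion Hypothesis. |
| $\lambda\ge2$ and $\beta\ge\beta^*(\lambda)$ | One can be found in polynomial time. |

The positive results hold on every acyclic network. The negative results hold on parallel chains of at most two activities. They use activities that can be crashed to zero duration, and those concerning the budget also use rare, long delays. If crashing can remove at most a fraction $\eta$ of a duration, we show that the worst-case span factor is exactly $1+\eta$ for every $\beta\ge2+\eta$.

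Section 2 formulates the problem. Section 3 settles existence with a short construction and two examples. Section 4 proves the hardness results. Section 5 develops the matching algorithm, which rests on the submodularity of the cost of starting activities ahead of possible disruptions. Section 6 concludes.

## 2 Problem Formulation

Nomenclature:

*Indices and index sets*

| | |
|---|---|
| $I$ | activities, including a dummy source $S$ and terminal $T$; |
| $\mathcal A$ | precedence arcs; |
| $\Omega$ | finite, explicitly listed set of disruption scenarios; |

*Parameters*

| | |
|---|---|
| $D_i\ge0$ | nominal duration of activity $i$; |
| $d_i^\omega\ge0$ | added duration if $i$ has not started when disruption $\omega$ occurs; |
| $\varphi_i(x)$ | fraction of the duration of $i$ that remains when it is allocated $x$ units of budget; |
| $B>0$ | budget of the benchmark policy; |
| $H^\omega\ge0$ | time of disruption $\omega$; |
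| $p^\omega,\ p^0$ | probabilities of scenario $\omega$ and of no disruption; |

*Decisions*

| | |
|---|---|
| $t_i,\ x_i$ | nominal start time and allocation of activity $i$; |
| $t_i^\omega,\ x_i^\omega$ | start time and allocation under $\omega$; |
| $E^\omega$ | activities that have started when $\omega$ occurs. |

The network $(I,\mathcal A)$ is acyclic, every activity lies on an $S$-$T$ path, and the dummies always take zero time. All data are rational. As in the examples and experiments of Yang and Morton (2022), a duration depends on the activity and not on its successor.

We measure crashing in units of budget and write $|x|=\sum_i x_i$. Each $\varphi_i:[0,\infty)\to[0,1]$ is convex, nonincreasing and piecewise linear, and is given as a maximum of affine functions, one of them constant. The continuous crashing options of Yang and Morton yield such a function when each activity's allocation is divided optimally among its options. An instance has *effectiveness at most $\eta$* if $\varphi_i\ge1-\eta$ for all $i$, so every instance has effectiveness at most 1. An activity has *price* $c$ if $\varphi_i(x)=\max\{0,1-x/c\}$.

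A *policy with budget $B'$* consists of nonnegative start times and allocations, and sets $E^\omega$, that satisfy

$$t_k\ge t_i+D_i\varphi_i(x_i)\qquad\forall(i,k)\in\mathcal A\tag{2a}$$

$$\{i:t_i<H^\omega\}\subseteq E^\omega\subseteq\{i:t_i\le H^\omega\}\qquad\forall\omega\in\Omega\tag{2b}$$

$$t_i^\omega=t_i,\quad x_i^\omega=x_i\qquad\forall i\in E^\omega,\ \omega\in\Omega\tag{2c}$$

$$t_i^\omega\ge H^\omega\qquad\forall i\notin E^\omega,\ \omega\in\Omega\tag{2d}$$

$$t_k^\omega\ge t_i^\omega+\big(D_i+d_i^\omega\mathbf 1[i\notin E^\omega]\big)\varphi_i(x_i^\omega)\qquad\forall(i,k)\in\mathcal A,\ \omega\in\Omega\tag{2e}$$

$$|x|\le B',\quad|x^\omega|\le B'\qquad\forall\omega\in\Omega.\tag{2f}$$

Constraint (2b) leaves a choice when $t_i=H^\omega$, and we require it to be made consistently. Scenarios with the same time have the same set $E^\omega$, which is hypothesis (24) of Yang and Morton, and $E^\omega$ contains the predecessors of its members. In particular, $H^{\omega'}\le H^\omega$ implies $E^{\omega'}\subseteq E^\omega$.

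The *expected span* of a policy is $p^0t_T+\sum_\omega p^\omega t_T^\omega$. Let $z^*$ be its minimum over policies with budget $B$. The minimum is attained, since each choice of the sets $E^\omega$ leaves a linear program.

**Definition 1.** *A policy is* no-delay *if, nominally and in every scenario, $S$ starts at time 0 and every other activity starts when its last predecessor finishes. For $\lambda,\beta\ge1$, a* $(\lambda,\beta)$-policy *is a no-delay policy with budget $\beta B$ and expected span at most $\lambda z^*$.*

The assumption $d_i^\omega\ge0$ cannot be dropped. If an imminent disruption removes the whole duration of an activity that cannot be crashed, no budget compensates for having started it.

Let $L$ be the optimal span of the deterministic problem with durations $D_i$ and budget $B$, and let $x^L$ be an allocation that attains it. Because $d_i^\omega\ge0$, every policy with budget $B$ has span at least $L$, nominally and in every scenario.

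All of our no-delay policies have the following form. Given allocations $x$ and $\xi=(\xi^\omega)_{\omega\in\Omega}$, let $t$ be the earliest-start schedule under $x$ and set $E^\omega=\{i:t_i\le H^\omega\}$. In scenario $\omega$, use $x$ on $E^\omega$, use $\xi^\omega$ elsewhere, and start each activity when its last predecessor finishes. We denote the result by $\Pi(x,\xi)$.

**Lemma 1.** *$\Pi(x,\xi)$ is a no-delay policy with budget $|x|+\max_\omega|\xi^\omega|$.*

*Proof of Lemma 1.* The set $E^\omega$ is closed under predecessors, and durations on it are unchanged, so (2c) holds. We prove (2d) by induction in topological order. If $k\notin E^\omega$, some predecessor $i$ nominally finishes after $H^\omega$. If $i\in E^\omega$, it finishes at that same time in scenario $\omega$. Otherwise $t_i^\omega\ge H^\omega$ by induction. The other constraints are immediate. □

In scenario $\omega$, each $S$-$T$ path consists of a *prefix* in $E^\omega$ followed by a possibly empty *suffix* outside $E^\omega$. The span of $\Pi(x,\xi)$ is the length of the longest such path.

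## 3 Existence of No-Delay Policies

A policy that waits can hold one budget for several purposes. It can use the budget to shorten long activities, to start vulnerable activities before a disruption, or to recover afterward. A no-delay policy can fund these purposes separately.

**Proposition 2.** *If the effectiveness is at most $\eta\in[0,1]$, there is a no-delay policy with budget $(2+\eta)B$ and expected span at most $z^*+\eta L\le(1+\eta)z^*$.*

*Proof of Proposition 2.* Mark the components of an optimal policy with an asterisk. Let $x=x^*+\eta x^L$ and $\xi^\omega=x^{*\omega}$. Then $\Pi(x,\xi)$ has the stated budget. Since $x\ge x^*$, its nominal start times satisfy $t\le t^*$.

Fix a scenario $\omega$ and an $S$-$T$ path. An activity in the suffix has $t_i^*\ge t_i>H^\omega$, so it has the same duration under both policies. For an activity in the prefix, monotonicity and convexity give

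$$\varphi_i(x_i)\le\varphi_i(\eta x_i^L)\le\eta\varphi_i(x_i^L)+(1-\eta)\le\eta\varphi_i(x_i^L)+\varphi_i(x_i^{*\omega}).$$

Its duration therefore exceeds its duration under the optimal policy by at most $\eta D_i\varphi_i(x_i^L)$. Summing along the path shows that $t_T^\omega\le t_T^{*\omega}+\eta L$. We take expectations and use $L\le z^*$. □

The first example shows that no constant multiple of the budget improves the factor $1+\eta$.

**Example 1.** *Let $B=1$ and $0<\varepsilon<1/2$. Take $n$ parallel chains $A_v\to K_v$. Activity $A_v$ has duration 1 and $\varphi(x)=1-\eta\min\{x,1\}$. Activity $K_v$ has duration 0 and cannot be crashed. Scenario $v$ has probability $1/n$, occurs at time $\varepsilon$, and lengthens only $K_v$, by $\eta$.*

*Waiting for the disruption and then crashing the appropriate $A_v$ gives $z^*\le1+\varepsilon$. A no-delay policy with budget $\beta$ starts every $A_v$ at time 0 and allocates more than $\varepsilon$ to at most $\beta/\varepsilon$ of them. For every other $v$, activity $K_v$ starts no earlier than $1-\varepsilon>\varepsilon$, so scenario $v$ has span at least $1-\varepsilon+\eta$. The expected span is thus at least $(1-\beta/(\varepsilon n))(1+\eta-\varepsilon)$. Letting $n\to\infty$ and then $\varepsilon\to0$ shows that no factor below $1+\eta$ can be guaranteed.* □

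The second example shows that, when $\eta=1$, all three budgets are needed to obtain any factor at all.

**Example 2.** *Let $B=1$ and $\beta<3$. Choose $\delta\in(0,1)$ with $\beta<3(1-\delta)$, and let $\Gamma\ge4$. There are three parallel branches: a single activity $A_*$, and chains $A_1\to K_1$ and $A_2\to K_2$. Activity $A_*$ has duration $\Gamma$, activities $A_1,A_2$ have duration 1, and $K_1,K_2$ have duration 0. Activities $A_*$, $K_1$ and $A_2$ have price 1, and the others cannot be crashed. The scenarios are:*

| Scenario | Time | Probability | Effect |
|---|---|---|---|
| 1 | $\delta/2$ | $1-2/\Gamma$ | none |
| 2 | $\delta/2$ | $1/\Gamma$ | lengthens $K_1$ by $\Gamma^2$ |
| 3 | $\delta$ | $1/\Gamma$ | lengthens $K_2$ by $\Gamma^2$ |

*Consider a policy that starts nothing until it sees what happens at time $\delta/2$. It fully crashes $A_*$ in scenario 1 and $K_1$ in scenario 2. Otherwise it fully crashes $A_2$ and runs $A_2$ and $K_2$ at time $3\delta/4$. The three spans are at most $2$, $\Gamma+1$ and $\Gamma+1$, so $z^*\le5$.*

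*A no-delay policy commits to $A_*$ and $A_2$ at time 0. If its budget is $\beta$, then in scenario 2 one of $A_*$, $K_1$, $A_2$ receives less than $1-\delta$. If it is $A_*$, scenario 1 has span at least $\delta\Gamma$. If it is $K_1$, which nominally starts at time 1, scenario 2 has span at least $\delta\Gamma^2$. If it is $A_2$, then $K_2$ starts after time $\delta$ and scenario 3 has span at least $\Gamma^2$. In each case the expected span is at least $\delta\Gamma/2$, which is unbounded in $\Gamma$.* □

Proposition 2 and the two examples prove the following result.

**Theorem 3.** *Every instance has a $(\lambda,\beta)$-policy if and only if $\lambda\ge2$ and $\beta\ge3$. For $\eta\in[0,1]$ and any $\beta\ge2+\eta$, every instance with effectiveness at most $\eta$ has a $(\lambda,\beta)$-policy if and only if $\lambda\ge1+\eta$.*

## 4 NP-Hardness

Proposition 2 starts from an optimal policy. We now show that an efficient algorithm, which does not have one, needs a larger budget. We say that it is NP-hard to distinguish two cases if a polynomial-time reduction maps satisfiable `3SAT` formulas to the first and unsatisfiable formulas to the second. The *density* of a subset is its size divided by that of the ground set.

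**Theorem 4** (Guruswami and Lee 2018)**.** *For all integers $Q,q\ge2$ and all $\delta>0$, it is NP-hard to distinguish the following cases for a family $\mathcal F$ of $Qq$-element subsets of a set $V$.*

- *Yes: $V$ can be colored with $q$ colors so that each member of $\mathcal F$ has at least $Q-1$ elements of each color.*
- *No: every subset of $V$ of density at least $\delta$ contains a member of $\mathcal F$.*

The dependence on $\lambda$ needs a second problem, based on the Small Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer (2010). Appendix A derives the next lemma from a result of Manurangsi (2018).

**Lemma 5.** *Assume SSEH. Let $q$ be a power of two, let $1\le J<q$ be an integer, and let $\gamma=J/q$ and $\delta\in(0,1/2)$. It is NP-hard to distinguish the following cases for a family $\mathcal F'$ of subsets of a set $V'$, with repetitions allowed.*

- *Yes: some set of density at most $\gamma+\delta$ contains at least a fraction $\gamma-\delta$ of the members of $\mathcal F'$.*
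- *No: every set of density at most $1-\delta$ contains less than a fraction $\delta$ of them.*

The construction extends Example 2 to a sequence of blocks that are threatened at increasing times. A policy that waits pays to protect a block only if no disruption has yet occurred. A no-delay policy pays at time 0 for every block it protects.

Fix $\lambda$, integers $q\ge2$ and $J$ with $q/2\le J\le q$, a rational $\delta\in(0,1/2)$, and an integer $Q\ge1/\delta$. Set $\gamma=J/q$ and

$$R_j=(1+1/q)^j,\qquad b_0=1,\qquad b_j=R_j-R_{j-1}\ \ (1\le j\le J),\qquad b_{J+1}=R_J\frac{1-\gamma}{\gamma}.$$

Both $R_J$ and $b_{J+1}$ are less than 3. For $0\le j\le J$ we have

$$\sum_{l=0}^{j}\frac lq\,b_l+\Big(1-\frac jq\Big)R_j=1,\tag{3a}$$

$$R_j+\sum_{l=j+1}^{J+1}b_l=\sum_{l=0}^{J+1}b_l=\frac{R_J}{\gamma}.\tag{3b}$$

Identity (3a) holds for $j=0$, and passing from $j-1$ to $j$ changes its left side by $R_j-(1+1/q)R_{j-1}=0$. Identity (3b) telescopes.

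Given a formula, apply Theorem 4 and let $(V_j,\mathcal F_j)=(V,\mathcal F)$ for blocks $j=0,\dots,J$. If $J<q$, we take $q$ to be a power of two, apply Lemma 5 to the same formula, and add a block $J+1$ with $(V_{J+1},\mathcal F_{J+1})=(V',\mathcal F')$. If $J=q$, there is no such block and $b_{J+1}=0$. Define

$$Z=\frac{1-\gamma+6\delta}{\delta},\qquad H_j=\delta\,\frac{j+1}{J+2},\qquad B=1+3\delta.$$

Choose an integer $\Gamma\ge4$ with $\delta\Gamma/2>\lambda Z$. Let $p=1/(\Gamma(J+1)|\mathcal F|)$, and choose an integer $\Delta$ with $p\delta\Delta>\lambda Z$.

The network has the following parallel branches.

- Activity $A_*$ has duration $\Gamma$ and price 1.
- For each block $j$ and each $v\in V_j$, there is a chain $A_{jv}\to K_{jv}$. Activity $A_{jv}$ has duration 1 and price $b_j/|V_j|$. Activity $K_{jv}$ has duration 0. It has price $R_j/(Qq)$ if $j\le J$, and it cannot be crashed if $j=J+1$.

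There are three kinds of scenario.

- A *harmless* scenario occurs at time $H_0$ with probability $1-2/\Gamma$ and lengthens nothing.
- For $j\le J$ and $F\in\mathcal F_j$, scenario $(j,F)$ occurs at time $H_j$ with probability $p$. It lengthens each $K_{jv}$ with $v\in F$ by $\Delta$.
- For $F\in\mathcal F_{J+1}$, scenario $(J+1,F)$ occurs at time $H_{J+1}$ with probability $1/(\Gamma|\mathcal F_{J+1}|)$. It lengthens each $K_{J+1,v}$ with $v\in F$ by $\Gamma/\delta$.

If $J=q$, the third kind is absent and $p^0=1/\Gamma$. Otherwise $p^0=0$.

**Lemma 6.** *If the formula is satisfiable, then $z^*\le Z$.*

*Proof of Lemma 6.* For $j\le J$, let $P_j$ be the union of the $j$ smallest color classes. It has density at most $j/q$. Each $F\in\mathcal F$ has at most $Qq-j(Q-1)\le Qq(1-j/q+\delta)$ elements outside $P_j$. If $J<q$, let $P_{J+1}$ be the set from the Yes case of Lemma 5. Note that $P_0=\emptyset$.

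For each block $j\ge1$ and each $v\in P_j$, the nominal plan fully crashes $A_{jv}$ and runs $A_{jv}$ and $K_{jv}$ at a time strictly between $H_{j-1}$ and $H_j$. It starts all other branches at time 1 without crashing. After a disruption, all remaining work starts as early as possible. The recourse fully crashes $A_*$ in the harmless scenario, and fully crashes each $K_{jv}$ with $v\in F\setminus P_j$ in scenario $(j,F)$ with $j\le J$. Nothing else is spent after a disruption.

The harmless scenario costs 1. By (3a), scenario $(j,F)$ with $j\le J$ costs at most

$$\sum_{l=0}^j\frac lq\,b_l+\Big(1-\frac jq+\delta\Big)R_j\le1+3\delta.$$

The nominal plan and the remaining scenarios cost at most $\sum_{l\le J}(l/q)b_l+(\gamma+\delta)b_{J+1}=1+\delta b_{J+1}$. The policy therefore has budget $B$.

The harmless scenario has span at most 2. All other outcomes have span at most $\Gamma+1$, except that a scenario $(J+1,F)$ with $F\not\subseteq P_{J+1}$ may take $\Gamma/\delta$ longer. These exceptions have total probability at most $(1-\gamma+\delta)/\Gamma$. Hence

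$$z^*\le2+\frac{2(\Gamma+1)}{\Gamma}+\frac{1-\gamma+\delta}{\delta}\le Z.\qquad\square$$

**Lemma 7.** *Suppose the formula is unsatisfiable. If $J<q$, suppose also that*

$$\lambda(1-\gamma+6\delta)<1-\delta.\tag{4}$$

*Then every no-delay policy with expected span at most $\lambda Z$ requires a budget of at least $(1-\delta)^2(1+R_J/\gamma)$.*

*Proof of Lemma 7.* Activity $A_*$ and all the $A_{jv}$ start at time $0<H_0$, so their nominal allocations are charged in every scenario. Activity $A_*$ receives at least $1-\delta$, since otherwise the harmless scenario contributes at least $\delta\Gamma/2>\lambda Z$ to the expected span.

Call $v\in V_j$ *rushed* in block $j$ if $A_{jv}$ receives at least $1-\delta$ times its price. If $v$ is not rushed, then $K_{jv}$ nominally starts after time $\delta$, which is after every disruption time. Call a block *full* if its rushed elements have density greater than $1-\delta$. The activities $A_{jv}$ of a full block receive at least $(1-\delta)^2b_j$ in total.

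If block $J+1$ exists, it is full. Otherwise, by Lemma 5, more than a fraction $1-\delta$ of its scenarios lengthen an activity that has not started and cannot be crashed. These scenarios contribute at least $(1-\delta)/\delta$, which exceeds $\lambda Z$ by (4).

If every block is full, the claim follows from (3b). Otherwise let $j\le J$ be the last block that is not full. By Theorem 4, some $F\in\mathcal F_j$ has no rushed element. In scenario $(j,F)$, each of the $Qq$ activities $K_{jv}$ with $v\in F$ must receive at least $1-\delta$ times its price, because $p\delta\Delta>\lambda Z$. By (3b), spending in that scenario is at least

$$(1-\delta)+(1-\delta)R_j+(1-\delta)^2\sum_{l>j}b_l\ \ge\ (1-\delta)^2\Big(1+\frac{R_J}{\gamma}\Big).\qquad\square$$

**Theorem 8.** *Unless P = NP, no polynomial-time algorithm finds a $(\lambda,\beta)$-policy for every instance in either of the following cases:*

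1. *$\lambda$ is any constant and $\beta<1+\mathrm e$;*
2. *SSEH holds, $\lambda\ge2$, and $\beta<\beta^*(\lambda)$.*

*Proof of Theorem 8.* In case 1 take $J=q$, so that $R_J/\gamma\to\mathrm e$ as $q\to\infty$. In case 2 let $y=1-1/\lambda$ and $J=\lfloor yq\rfloor+1$, with $q$ a power of two. Then $\lambda(1-\gamma)<1$, we have $J<q$ for large $q$, and $R_J/\gamma\to\mathrm e^y/y$.

In either case, fix $q$ large enough that $\beta<1+R_J/\gamma$. Then fix $\delta$ small enough that

$$\beta(1+3\delta)<(1-\delta)^2(1+R_J/\gamma)$$

and, in case 2, that (4) holds. The instance can be built in polynomial time.

If the formula is satisfiable, Lemma 6 shows that every $(\lambda,\beta)$-policy has expected span at most $\lambda Z$. If it is not, Lemma 7 shows that every no-delay policy with budget $\beta B$ has expected span greater than $\lambda Z$. Evaluating the algorithm's output therefore decides `3SAT`. □

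## 5 A Rounding Algorithm

In this section we fix a rational $\lambda\ge2$, write $y=1-1/\lambda$ and $\rho=\mathrm e^y/y$, and scale the budget so that $B=1$. The algorithm spends one unit on $x^L$. It divides a further $\rho$ units between starting activities ahead of disruptions and recovering from them.

A linear relaxation guides this division. We round it by filtering, as in Lin and Vitter (1992), and analyze a randomly chosen threshold, as in Shmoys et al. (1997). Here each scenario has its own threshold, which depends on how much the relaxation spends on recovery in that scenario.

### 5.1 The Cost of Meeting Milestones

A *milestone* is a pair $(i,\omega)\in I\times\Omega$. An allocation $x$ *meets* it if the nominal earliest start of $i$ under $x$ is at most $H^\omega$. Let $\mathcal M$ be the set of milestones that are met by some allocation, of any size. For $U\subseteq\mathcal M$, define

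$$C(U)=\min\{|x|:\ x\ge0\text{ meets every milestone in }U\}.$$

A sum of allocations meets every milestone that one of its terms meets, so $C(U)$ is finite. It can be computed by linear programming. The next proof is a lattice argument in the manner of Topkis (1978).

**Lemma 9.** *The function $C$ is nondecreasing and submodular, and $C(\emptyset)=0$.*

*Proof of Lemma 9.* Only submodularity needs proof. Let $x$ and $x'$ attain $C(U)$ and $C(U')$. Denote their earliest start times by $t,t'$ and their finish times by $f,f'$. Let $(t^\wedge,f^\wedge)$ and $(t^\vee,f^\vee)$ be the componentwise minimum and maximum of the two schedules. In both, no activity starts before a predecessor finishes. The first satisfies the deadlines of $U\cup U'$, and the second those of $U\cap U'$.

Fix $i$, and write $\ell=f_i-t_i$ and $\ell'=f_i'-t_i'$. The new durations $\ell^\wedge=f_i^\wedge-t_i^\wedge$ and $\ell^\vee=f_i^\vee-t_i^\vee$ sum to $\ell+\ell'$. Moreover, $\ell^\wedge$ lies between $\ell$ and $\ell'$. Indeed, by symmetry suppose $t_i\le t_i'$. If $f_i\le f_i'$ then $\ell^\wedge=\ell$, and otherwise $\ell'\le\ell^\wedge=f_i'-t_i\le\ell$.

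Thus $\ell^\wedge=\theta\ell+(1-\theta)\ell'$ and $\ell^\vee=(1-\theta)\ell+\theta\ell'$ for some $\theta\in[0,1]$. By convexity of $\varphi_i$, the allocations $\theta x_i+(1-\theta)x_i'$ and $(1-\theta)x_i+\theta x_i'$ give durations at most $\ell^\wedge$ and $\ell^\vee$. They sum to $x_i+x_i'$. Summing over $i$ gives $C(U\cup U')+C(U\cap U')\le C(U)+C(U')$. □

Consider the polymatroid

$$\mathcal P=\Big\{w\in\mathbb R_+^{\mathcal M}:\ \sum_{a\in U}w_a\le C(U)\quad\forall U\subseteq\mathcal M\Big\}.$$

We use two facts due to Edmonds (1970). For any ordering of $\mathcal M$, the vector of successive increments of $C$ lies in $\mathcal P$, and its sum over each initial segment $U$ equals $C(U)$. A linear function with nonnegative coefficients is maximized over $\mathcal P$ by the vector obtained from ordering $\mathcal M$ by decreasing coefficient.

### 5.2 A Linear Relaxation

Let $\Lambda_i^\omega(\xi)$ be the length of the longest $i$-$T$ path, including $i$, when each activity $k$ takes time $(D_k+d_k^\omega)\varphi_k(\xi_k)$. This function is nonincreasing in $\xi$.

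In the following program, $g_{i\omega}$ relaxes the indicator that $i\notin E^\omega$, the vector $\xi^\omega$ is the spending after disruption $\omega$, and $M_\omega$ is the span. The last term in (5c) is taken to be zero when $g_{i\omega}=0$.

$$\underline z=\min\quad p^0L+\sum_{\omega\in\Omega}p^\omega M_\omega\tag{5a}$$

$$\text{s.t.}\quad M_\omega\ge L\qquad\forall\omega\in\Omega\tag{5b}$$

$$M_\omega\ge(1-g_{i\omega})L+g_{i\omega}\Lambda_i^\omega(\xi^\omega/g_{i\omega})\qquad\forall i\in I,\ \omega\in\Omega\tag{5c}$$

$$\sum_{(i,\omega')\in\mathcal M:\ H^{\omega'}\le H^\omega}w_{i\omega'}(1-g_{i\omega'})+|\xi^\omega|\le1\qquad\forall w\in\mathcal P,\ \omega\in\Omega\tag{5d}$$

$$\xi\ge0,\qquad0\le g\le1,\qquad g_a=1\quad\forall a\notin\mathcal M.\tag{5e}$$

Constraint (5d) measures the budget committed by time $H^\omega$ through the convex extension of $C$ (Lovász 1983).

**Proposition 10.** *Model (5) can be solved in polynomial time, and $\underline z\le z^*$.*

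*Proof of Proposition 10.* Take an optimal policy. Set $g_{i\omega}=\mathbf 1[i\notin E^\omega]$ and $M_\omega=t_T^\omega$. Let $\xi^\omega$ equal $x^\omega$ outside $E^\omega$ and zero on $E^\omega$. Constraints (5b) and (5e) hold. If $i\notin E^\omega$, no descendant of $i$ is in $E^\omega$, so $\Lambda_i^\omega(\xi^\omega)\le t_T^\omega$. This gives (5c).

For (5d), let $U$ consist of the pairs $(i,\omega')$ with $H^{\omega'}\le H^\omega$ and $i\in E^{\omega'}$. Each such $i$ lies in $E^\omega$, together with all its ancestors. The restriction of $x$ to $E^\omega$ therefore meets every milestone in $U$. For each $w\in\mathcal P$,

$$\sum_{a\in U}w_a\le C(U)\le\sum_{i\in E^\omega}x_i\le1-|\xi^\omega|.$$

Thus $\underline z\le z^*$.

To solve the model, write $\varphi_k(x)=\max_l(\alpha_{kl}-\mu_{kl}x)$, where every $\mu_{kl}\ge0$ and one of them is zero. Then $g\,\varphi_k(\xi_k/g)=\max_l(\alpha_{kl}g-\mu_{kl}\xi_k)$, and the right side is zero at $g=0$. Hence (5c) is a finite family of linear inequalities that can be separated by a longest-path computation. Constraint (5d) is needed only at the vertices of $\mathcal P$, and it can be separated by the greedy rule above. The coordinates of these vertices are differences of values of $C$, so they have polynomial encoding length. The ellipsoid method now applies (Grötschel et al. 1988). □

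### 5.3 Rounding with a Recovery Reserve

Fix an optimal solution of model (5), and let $u_\omega=|\xi^\omega|$. Taking $w=0$ in (5d) shows that $u_\omega\le1$. For a *reserve* $R\ge1$, define

$$\kappa_\omega=\max\{1/\lambda,\ u_\omega/R\},\qquad W(R)=\{(i,\omega):g_{i\omega}<\kappa_\omega\}.\tag{6}$$

Since $\kappa_\omega\le1$, we have $W(R)\subseteq\mathcal M$. Let $x^R$ attain $C(W(R))$, and define

$$\Pi_R=\Pi\big(x^L+x^R,\ (\xi^\omega/\kappa_\omega)_{\omega\in\Omega}\big).$$

**Lemma 11.** *$\Pi_R$ is a no-delay policy with budget $1+C(W(R))+R$ and expected span at most $\lambda\underline z$.*

*Proof of Lemma 11.* The budget follows from Lemma 1 and $u_\omega/\kappa_\omega\le R$. The nominal allocation is at least $x^L$, so the nominal span and the length of every prefix are at most $L$.

Fix $\omega$ and a path with a nonempty suffix, whose first activity is $i$. Its nominal start is after $H^\omega$, so $(i,\omega)\notin W(R)$ and $g_{i\omega}\ge\kappa_\omega\ge1/\lambda$. By (5b) and (5c), the suffix has length at most

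$$\Lambda_i^\omega(\xi^\omega/\kappa_\omega)\le\Lambda_i^\omega(\xi^\omega/g_{i\omega})\le L+\frac{M_\omega-L}{g_{i\omega}}\le L+\lambda(M_\omega-L).$$

Every path thus has length at most $2L+\lambda(M_\omega-L)$, which is at most $\lambda M_\omega$ because $\lambda\ge2$. □

### 5.4 Choosing the Reserve

A larger reserve leaves fewer milestones to be met. The next lemma shows that the two expenses can always be balanced within $\rho$.

**Lemma 12.** *There is an $R\ge1$ with $R+C(W(R))\le\rho$.*

*Proof of Lemma 12.* For $a=(i,\omega)\in\mathcal M$, write $u_a=u_\omega$. Set $r_a=\infty$ if $g_a<1/\lambda$, and $r_a=u_a/g_a$ otherwise. Then $W(R)=\{a\in\mathcal M:r_a>R\}$. Order $\mathcal M$ by decreasing $r_a$, and let $w\in\mathcal P$ be the corresponding vector of increments. Every $W(R)$ is an initial segment, so

$$C(W(R))=\sum_{a:\,r_a>R}w_a\qquad\forall R\ge1.\tag{7}$$

We also have

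$$\sum_{a:\,u_a\ge v}w_a(1-g_a)\le1-v\qquad\forall v\in[0,1].\tag{8}$$

This is trivial if no scenario has $u_\omega\ge v$. Otherwise, apply (5d) to such a scenario with the latest time. Every term of (8) appears in that constraint.

We now choose $R$ at random in $[1,\mathrm e^y]$ with distribution function

$$\Phi(r)=\rho\,\frac{\ln r}{r}.$$

This function is continuous and increases from 0 to 1 on that interval. We extend it by $\Phi(r)=1$ for $r>\mathrm e^y$.

Let $\psi(s)=s(1-\ln s)$. On $[1,\mathrm e^y]$ it decreases from 1 to $\bar u=(1-y)\mathrm e^y$, and $\psi'(s)=-\ln s$. For $u\in[0,1]$, define

$$s(u)=\psi^{-1}(\max\{u,\bar u\}),\qquad h(u)=\rho/s(u).$$

The function $h$ is continuous and nondecreasing, and $h\ge1/y$. We claim that

$$\Pr[R<r_a]\le(1-g_a)\,h(u_a)\qquad\forall a\in\mathcal M.\tag{9}$$

If $r_a=\infty$, then $1-g_a>y$ and the right side exceeds 1. If $r_a\le1$, the left side is zero. For the remaining case, let $s=s(u_a)$. For $r\in[1,\mathrm e^y]$, the inequality $\ln(r/s)\le r/s-1$ gives

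$$s\ln r\le r-\psi(s)\le r-u_a.$$

Multiplying by $\rho/(rs)$ yields $\Phi(r)\le(1-u_a/r)h(u_a)$. This also holds for $r>\mathrm e^y$, where the left side is constant and the right side is nondecreasing. Taking $r=r_a$, so that $u_a/r=g_a$, proves (9).

Write $h(u)=h(0)+\int_0^1\mathbf 1[v\le u]\,dh(v)$. Then (7), (9), (8) and an integration by parts give

$$\mathbb E\,C(W(R))\le\sum_aw_a(1-g_a)h(u_a)\le h(0)+\int_0^1(1-v)\,dh(v)=\int_0^1h(u)\,du.$$

Substituting $u=\psi(s)$ on $[\bar u,1]$, we obtain

$$\int_0^1h(u)\,du=\frac{\bar u}{y}+\rho\int_1^{\mathrm e^y}\frac{\ln s}{s}\,ds=(1-y)\rho+\frac{\rho y^2}{2}.$$

Finally,

$$\mathbb E\,R=\mathrm e^y-\int_1^{\mathrm e^y}\Phi(r)\,dr=y\rho-\frac{\rho y^2}{2}.$$

The last two quantities sum to $\rho$, so some value of $R$ has the required property. □

Randomness is used only in the analysis. Algorithm 1 finds the best reserve by enumeration.

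---

**Algorithm 1** Construction of a no-delay policy.

1. Solve the deterministic crashing problem to obtain $L$ and $x^L$;
2. Solve model (5) to obtain $(g,\xi,M)$, and set $u_\omega=|\xi^\omega|$;
3. Let $\mathcal R$ consist of 1 and all ratios $u_\omega/g_{i\omega}>1$ with $g_{i\omega}\ge1/\lambda$;
4. For each $R\in\mathcal R$, form $W(R)$ by (6) and compute $C(W(R))$;
5. Output $\Pi_R$ for an $R\in\mathcal R$ that minimizes $R+C(W(R))$.

---

**Theorem 13.** *For every rational $\lambda\ge2$, Algorithm 1 returns a $(\lambda,\beta^*(\lambda))$-policy in polynomial time.*

*Proof of Theorem 13.* For any $R\ge1$, the set $W(R)=\{a:r_a>R\}$ is unchanged when $R$ is lowered to the largest element of $\mathcal R$ not exceeding it. Step 5 therefore minimizes $R+C(W(R))$ over all $R\ge1$. By Lemmas 11 and 12, the output has budget $1+\rho=\beta^*(\lambda)$ and expected span at most $\lambda\underline z$. Proposition 10 gives $\underline z\le z^*$ and bounds the time for step 2. The other steps solve at most $|I||\Omega|+2$ linear programs. □

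Theorems 3, 8 and 13 give the following characterization.

**Corollary 14.** *Assume SSEH and P ≠ NP, and let $\lambda,\beta\ge1$ be constants with $\lambda$ rational. In the model of Section 2, a $(\lambda,\beta)$-policy can be found in polynomial time for every instance if and only if $\lambda\ge2$ and $\beta\ge\beta^*(\lambda)$.*

## 6 Conclusions

We have priced the option to wait in units of crashing budget, for disruptions that never shorten an activity. In the worst case, less than three times the budget gives a no-delay policy no guarantee at all. Three times the budget brings it within a factor of two of the optimum, and no larger constant multiple improves that factor. Unless P = NP, efficient computation raises the required multiple to at least $1+\mathrm e$, and under SSEH the requirement is exactly $\beta^*(\lambda)$.

Several questions remain. Our budget lower bounds use fully effective crashing, and we do not know the exact existence threshold or the computational trade-off when the effectiveness is bounded below one. The proof of Lemma 9 uses durations that depend on the activity alone, so precedence-dependent durations may lead to a different curve. It would also be of interest to remove SSEH from Theorem 8. Finally, we have not tested the algorithm computationally. Model (5) is a lower bound for policies that may wait, and so its inequalities may be useful within exact decomposition methods.

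## References

A. H. Buss and M. J. Rosenblatt. Activity delay in stochastic project networks. *Operations Research*, 45(1):126–139, 1997.

S. Daboul, S. Held, and J. Vygen. Approximating the discrete time-cost tradeoff problem with bounded depth. *Mathematical Programming*, 197:529–547, 2023.

P. De, E. J. Dunne, J. B. Ghosh, and C. E. Wells. Complexity of the discrete time-cost tradeoff problem for project networks. *Operations Research*, 45(2):302–306, 1997.

J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach, 1970.

D. R. Fulkerson. A network flow computation for project cost curves. *Management Science*, 7(2):167–178, 1961.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

V. Guruswami and E. Lee. Strong inapproximability results on balanced rainbow-colorable hypergraphs. *Combinatorica*, 38(3):547–599, 2018. Also ECCC TR14-043.

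B. Kalyanasundaram and K. Pruhs. Speed is as powerful as clairvoyance. *Journal of the ACM*, 47(4):617–643, 2000.

J. E. Kelley. Critical-path planning and scheduling: Mathematical basis. *Operations Research*, 9(3):296–320, 1961.

J.-H. Lin and J. S. Vitter. ε-approximations with minimum packing constraint violation. In *Proceedings of the 24th ACM Symposium on Theory of Computing*, pages 771–782, 1992.

L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.

P. Manurangsi. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the small set expansion hypothesis. *Algorithms*, 11(1):10, 2018. Also arXiv:1705.03581.

P. Raghavendra and D. Steurer. Graph expansion and the unique games conjecture. In *Proceedings of the 42nd ACM Symposium on Theory of Computing*, pages 755–764, 2010.

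D. B. Shmoys, É. Tardos, and K. Aardal. Approximation algorithms for facility location problems. In *Proceedings of the 29th ACM Symposium on Theory of Computing*, pages 265–274, 1997.

M. Skutella. Approximation algorithms for the discrete time-cost tradeoff problem. *Mathematics of Operations Research*, 23(4):909–929, 1998.

O. Svensson. Hardness of vertex deletion and project scheduling. *Theory of Computing*, 9:759–781, 2013.

D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26(2):305–321, 1978.

M. Uetz. When greediness fails: Examples from stochastic scheduling. *Operations Research Letters*, 31(6):413–419, 2003.

H. Yang and D. P. Morton. Optimal crashing of an activity network with disruptions. *Mathematical Programming*, 194:1113–1162, 2022.

## A Derivation of Lemma 5

SSEH states that for every $\varepsilon>0$ there is a $\mu>0$ for which it is NP-hard to distinguish regular weighted graphs in which some set of density $\mu$ has edge expansion at most $\varepsilon$ from those in which every such set has edge expansion at least $1-\varepsilon$.

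We use only the following consequence, which is Lemma 9 in the arXiv version of Manurangsi (2018), applied to the bipartite complement. Under SSEH, for every $\zeta\in(0,1/2)$ it is NP-hard to distinguish these cases for a bipartite graph with sides $X$ and $Y$ of equal size.

- Yes: there are sets $X_1\subseteq X$ and $Y_1\subseteq Y$, each of density $1/2-\zeta$, with no edge between them.
- No: every subset of $X$ and every subset of $Y$, each of density at least $\zeta$, are joined by an edge.

*Proof of Lemma 5.* Write $q=2^m$ and take $\zeta=\delta/m$. Join $v\in X^m$ to $w\in Y^m$ if $v_l$ and $w_l$ are adjacent for every coordinate $l$. Let $V'=X^m$, and let $\mathcal F'$ list the neighborhoods of the vertices $w\in Y^m$. The construction has polynomial size because $m$ is a constant.

In the Yes case, let $\sigma(v)\in\{0,\dots,q-1\}$ have $l$-th binary digit $\mathbf 1[v_l\in X_1]$, and let $\tau(w)$ have $l$-th binary digit $\mathbf 1[w_l\notin Y_1]$. If $v$ and $w$ are adjacent, then $v_l\in X_1$ implies $w_l\notin Y_1$, and so $\sigma(v)\le\tau(w)$. The set $\{v:\sigma(v)<J\}$ thus contains the neighborhood of every $w$ with $\tau(w)<J$. For uniformly random $v$ and $w$, each label is within total variation distance $m\zeta=\delta$ of uniform. The set therefore has density at most $\gamma+\delta$ and contains at least a fraction $\gamma-\delta$ of the neighborhoods.

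In the No case, we show by induction on $n$ that any subsets of $X^n$ and $Y^n$, each of density at least $n\zeta$, are joined by an edge. The case $n=1$ is the assumption. For $n>1$, call a first coordinate *heavy* for one of the subsets if its fiber in that subset has density at least $(n-1)\zeta$. The heavy coordinates have density at least $\zeta$, since otherwise the subset has density less than $\zeta+(n-1)\zeta$. Choose adjacent heavy coordinates on the two sides and apply the induction hypothesis to their fibers.

Now let $P\subseteq V'$ have density at most $1-\delta$. Its complement has density at least $m\zeta$ and has no edge to any $w$ whose neighborhood lies in $P$. Those $w$ therefore have density less than $m\zeta=\delta$. □
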